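# The limits of stability of chance-constrained programs under nonconvex perturbations of the random set mapping

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31, 52A30.

*Key words and phrases.* chance constraints, stability, separate convexity, Lipschitz constant.

**Abstract**

By a theorem of Henrion, convex chance-constrained programs with a density and a Slater-type condition are stable under convex perturbations of the random set mapping. We determine how far convexity of the perturbations can be relaxed, among classes of inequality systems defined by a cone of Hessians. Closedness of the solution mapping and upper semicontinuity of the optimal value persist exactly if the class consists of functions that are separately convex in a common basis. For any other such class, every one of these programs is a limit of infeasible ones. For a convex objective and perturbations convex in each of $k$ blocks of variables, we bound the upper Lipschitz constant of the optimal value, in a block maximum norm, by $12k$ times a condition number. A linear Gaussian example shows that the order $k$ cannot be improved.

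## 1 Introduction

We study the program

$$(P)\qquad \min\{g(x)\mid x\in X,\ \mu(H(x))\ge p\}.$$

Here $g:\mathbb R^m\to\mathbb R$ is continuous, $X\subseteq\mathbb R^m$ is closed, $\mu$ is a Borel probability measure on $\mathbb R^s$, $p\in(0,1)$, and the random set mapping $H:\mathbb R^m\rightrightarrows\mathbb R^s$ has a nonempty closed graph.

The dependence of $(P)$ on $\mu$ has been analysed in detail, and the perturbed measures need no convexity property (see [4], [13], and [17] for recent work on relaxed problems). The situation is different for $H$. Henrion [3, Th. 8] proved stability of convex problems when the perturbed mappings also have convex graph. His Example 9 shows that general perturbations destroy stability, because a small change of the graph can fill it with holes. He concludes that no reasonable result should be expected for nonconvex perturbations. This excludes even linear constraints with a random coefficient matrix, whose graphs are usually not convex.

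This paper locates the boundary between the theorem and the counter-example. The perturbed graphs are described by arbitrarily many inequalities whose Hessians lie in a given cone $F$. Only the graphs are assumed to converge, and no bound on the describing functions is imposed. We prove two things.

- For problems satisfying the assumptions of [3, Th. 8], closedness of the solution mapping and upper semicontinuity of the optimal value persist if and only if $F$ forces convexity along the vectors of some basis (Theorem 3). Functions convex in each coordinate are thus admissible. Subharmonic functions are not, and neither are certain cones arbitrarily close to the positive semidefinite one.
- For a convex objective, convexity in $k$ separate blocks costs a factor of order $k$ in the upper Lipschitz constant of the optimal value, with distances measured in a block maximum norm. This order is attained by a linear problem with a bivariate normal distribution (Theorems 4 and 5).

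The geometric facts behind these results are proved in the appendix. There we also explain their relation to earlier work on separately convex hulls, in particular that of Matoušek and Plecháč [8].

## 2 Notation and basic assumptions

### 2.1 Problem data and stability concepts

Put $d:=m+s$. The Euclidean norm is $|\cdot|$, and $t_+:=\max\{t,0\}$. Let $\mathcal M$ be the set of multifunctions $G:\mathbb R^m\rightrightarrows\mathbb R^s$ with closed graph $\operatorname{Gph}G\subseteq\mathbb R^d$, and $\mathcal M^c$ the subset of those with convex graph. We write $H_n\to H$ for Painlevé–Kuratowski convergence of the graphs.

The data $g,X,\mu,p$ are not perturbed. For $G\in\mathcal M$ let

$$\Phi(G):=\{x\in X\mid\mu(G(x))\ge p\},\qquad \varphi(G):=\inf_{\Phi(G)}g,\qquad \Psi(G):=\operatorname*{argmin}_{\Phi(G)}g,$$

with $\inf\emptyset=+\infty$. For open $Q\subseteq\mathbb R^m$, the localized mappings $\varphi_Q,\Psi_Q$ use $\Phi(G)\cap\operatorname{cl}Q$ in place of $\Phi(G)$. The mapping $\Psi$ is *closed* at $H$ if $H_n\to H$ and $\Psi(H_n)\ni x_n\to x$ imply $x\in\Psi(H)$. It is *upper semicontinuous* at $H$ if, whenever $H_n\to H$, every open set containing $\Psi(H)$ contains $\Psi(H_n)$ for large $n$. Restrictions to a class of perturbations are written as $\Psi|\mathcal M^c$ etc. By [3, Prop. 1], for arbitrary $H_n,H\in\mathcal M$,

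$$H_n\to H,\quad \Phi(H_n)\ni x_n\to x\quad\Longrightarrow\quad x\in\Phi(H).\tag{1}$$

In particular, all sets $\Phi(G)$ are closed.

Problem $(P)$ has *convex data* if $X$ and $\operatorname{Gph}H$ are convex and $\mu$ is $r$-concave for some $r<0$. We use the last property in the form

$$\mu((1-t)Z_0+tZ_1)^r\le(1-t)\mu(Z_0)^r+t\mu(Z_1)^r\tag{2}$$

for $t\in[0,1]$ and closed convex sets $Z_0,Z_1$ of positive measure. Normal distributions and uniform distributions on convex bodies are examples [10]. We call $(P)$ *regular* if

1. it has convex data and $\Psi(H)\neq\emptyset$;
2. $\mu$ has a density;
3. $\mu(H(\hat x))>p$ for some $\hat x\in X\cap\operatorname{int}\operatorname{dom}H$.

For regular problems, [3, Th. 8] states that $\Psi|\mathcal M^c$ is closed and $\varphi|\mathcal M^c$ is upper semicontinuous at $H$. If $\Psi(H)$ lies in a bounded open set $Q$, then $\Psi_Q|\mathcal M^c$ is upper semicontinuous and $\varphi_Q|\mathcal M^c$ is continuous at $H$. If, moreover, $g$ is convex, the localization can be omitted.

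### 2.2 Classes of perturbations

A class of continuous functions on $\mathbb R^d$ *generates* all $G\in\mathcal M$ of the form

$$\operatorname{Gph}G=\{w\in\mathbb R^d\mid f_j(w)\le0\ \ \forall j\in J\},\tag{3}$$

where $J$ is an arbitrary index set and the $f_j$ belong to the class.

A *splitting* $\mathcal L$ with $k$ blocks is a decomposition $\mathbb R^d=L_1\oplus\dots\oplus L_k$ into nonzero subspaces. We write $w=w_1+\dots+w_k$ accordingly. A continuous function is *$\mathcal L$-convex* if it is convex on every translate of every $L_i$. These functions generate the class $\mathcal M^{\mathcal L}\supseteq\mathcal M^c$. For instance, the splitting into the two blocks $x$ and $z$ covers all mappings $G(x)=\{z\mid T(z)x\ge h(z)\}$ with affine $T$ and $h$.

A norm is *adapted* to $\mathcal L$ if $\|w\|=\max_i\|w_i\|$. Any choice of norms on the blocks defines such a norm. Whenever a splitting is given, we fix an adapted norm. Its closed balls are denoted by $B(w,\rho)$, and $\Delta(G,H)$ is the corresponding Hausdorff distance between the graphs.

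A *Hessian cone* is a set $F$ of symmetric $d\times d$ matrices which contains $0$ and is invariant under positive scaling and under addition of positive semidefinite matrices. Closed convex cones of this type underlie the generalized plurisubharmonic functions of Harvey and Lawson [2]; we need neither closedness nor convexity. A function $f:\mathbb R^d\to\mathbb R$ is *$F$-convex* if it is locally a maximum of finitely many $C^2$ functions with Hessians in $F$. These functions generate the class $\mathcal M^F$. Affine functions are $F$-convex, so $\mathcal M^F\supseteq\mathcal M^c$, with equality for the positive semidefinite cone. The *directions of convexity* of $F$ form the set

$$D(F):=\{v\in\mathbb R^d\mid v^TMv\ge0\ \ \forall M\in F\}.$$

## 3 Stability of solutions and optimal values beyond convexity

We first express the constraint qualification in terms of the graph. The balls may refer to any norm here.

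**Proposition 1** *If $(P)$ is regular, then there are a closed convex set $Z$ with $\mu(Z)>p$ and some $\rho>0$ such that*

$$(\{\hat x\}\times Z)+B(0,\rho)\subseteq\operatorname{Gph}H.\tag{4}$$

*More generally, let $(P)$ have convex data, and let (4) hold with $\hat x\in X$ and a closed convex $Z$ satisfying $\mu(Z)\ge p$. For $x\in\Phi(H)$ and $t\in(0,1]$, put $x_t:=(1-t)x+t\hat x$ and $Z_t:=(1-t)H(x)+tZ$. Then*

$$x_t\in X,\qquad(\{x_t\}\times Z_t)+B(0,t\rho)\subseteq\operatorname{Gph}H,\qquad\mu(Z_t)\ge p,\tag{5}$$

*and the last inequality is strict if $\mu(Z)>p$.*

**Proof.** The boundary of a convex set is a Lebesgue null set, so $\mu(\operatorname{int}H(\hat x))>p$. Choose a compact convex $Z\subseteq\operatorname{int}H(\hat x)$ with $\mu(Z)>p$. Since $\operatorname{dom}H$ and $H(\hat x)$ have interior points, $\operatorname{Gph}H$ has dimension $d$. By [12, Th. 6.8], its interior consists of the pairs $(x,z)$ with $x$ in the interior of $\operatorname{dom}H$ and $z$ in the relative interior of $H(x)$. It therefore contains the compact set $\{\hat x\}\times Z$, which gives (4). The relations (5) follow from convexity of $X$ and $\operatorname{Gph}H$ and from (2). ∎

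### 3.1 Stability with respect to separately convex perturbations

The proof of [3, Th. 8] relies on the fact that convergent convex sets eventually contain each interior point of their limit (cf. [6]). Corollary 7 in the appendix extends this to graphs from $\mathcal M^{\mathcal L}$. The resulting theorem does not require the original problem to be convex. Put

$$H^\circ(x):=\{z\mid(x,z)\in\operatorname{int}\operatorname{Gph}H\}.$$

**Theorem 2** *Let $\mathcal L$ be a splitting and $H\in\mathcal M^{\mathcal L}$. Assume that*

*1. some solution of $(P)$ lies in the closure of $\{x\in X\mid\mu(H^\circ(x))>p\}$. This holds for every regular problem.*

*Then $\Psi|\mathcal M^{\mathcal L}$ is closed and $\varphi|\mathcal M^{\mathcal L}$ is upper semicontinuous at $H$. Assume further that*

*2. $\Psi(H)\subseteq Q$ for a bounded open set $Q$.*

*Then $\Psi_Q|\mathcal M^{\mathcal L}$ is upper semicontinuous and $\varphi_Q|\mathcal M^{\mathcal L}$ is continuous at $H$.*

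**Proof.** For a regular problem, apply (5) to a solution $x$. Then $Z_t\subseteq H^\circ(x_t)$ and $\mu(Z_t)>p$, and letting $t\downarrow0$ verifies assumption 1.

Let $\mathcal M^{\mathcal L}\ni H_n\to H$. If $x\in X$ and $\mu(H^\circ(x))>p$, choose a compact $Z\subseteq H^\circ(x)$ with $\mu(Z)>p$. By Corollary 7, $Z\subseteq H_n(x)$ and hence $x\in\Phi(H_n)$ for large $n$. Lower set limits are closed, so assumption 1 provides $\bar x\in\Psi(H)$ and, for large $n$, points $x_n\in\Phi(H_n)$ with $x_n\to\bar x$. Thus $\limsup_n\varphi(H_n)\le\varphi(H)$. If $\Psi(H_n)\ni y_n\to y$, then $y\in\Phi(H)$ by (1), and $g(y)\le\lim_n g(x_n)=\varphi(H)$. So $y\in\Psi(H)$.

Under assumption 2 we have $x_n\in Q$ for large $n$. Then $\Psi_Q(H_n)$ is a nonempty subset of the compact set $\operatorname{cl}Q$. By the argument just given, all cluster points of any sequence $y_n\in\Psi_Q(H_n)$ belong to $\Psi(H)=\Psi_Q(H)$. This proves both remaining assertions. ∎

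For a nonconvex instance, take $H(x)=\{z\mid\langle z,x\rangle\le1\}$, a measure with positive density, and a convex $X\ni0$. If $\bar x$ is a solution, then $\mu(H^\circ(t\bar x))>p$ for $0<t<1$, so assumption 1 holds.

In contrast to the case of convex perturbations, convexity of $g$ does not make the localization superfluous.

**Example 1** Let $m=s=1$, $g(x)=x$, $X=\mathbb R$, $p=1/4$, $\operatorname{Gph}H=[0,1]^2$, and let $\mu$ be uniform on $[0,3]$. The problem is regular and $\Psi(H)=\{0\}$. The set

$$\operatorname{Gph}H_n:=[0,1]^2\cup(\{-n\}\times[2,3])$$

is cut out of the box $[-n,1]\times[0,3]$ by the inequality

$$(x+n)_+(z-1)_++(-x)_+(2-z)_+\le0,$$

whose left-hand side is convex in each variable. We have $H_n\to H$, but $\Psi(H_n)=\{-n\}$.

It is also essential that separate convexity is imposed on the functions in (3), and not just on the sections of the graph.

**Example 2** For any regular problem, approximate $\operatorname{Gph}H$ by finite sets in which no two points share their $x$-component or their $z$-component. All sets $H_n(x)$ and $H_n^{-1}(z)$ are then empty or singletons, hence convex. Nevertheless $\Phi(H_n)=\emptyset$.

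### 3.2 Instability with respect to all other Hessian cones

We now show that Theorem 2 accounts for every Hessian cone for which stability holds.

**Theorem 3** *For a Hessian cone $F$ in dimension $d=m+s$, the following are equivalent:*

*(a) $D(F)$ spans $\mathbb R^d$.*

*(b) For every regular problem, $\Psi|\mathcal M^F$ is closed at $H$.*

*(c) For every regular problem, $\varphi|\mathcal M^F$ is upper semicontinuous at $H$.*

*(d) For at least one regular problem, $\varphi|\mathcal M^F$ is upper semicontinuous at $H$.*

*If (a) fails, then for every problem $(P)$ in which $\mu$ has no atoms there is a sequence $\mathcal M^F\ni H_n\to H$ with $\Phi(H_n)=\emptyset$ for all $n$.*

**Proof.** Assume (a). Choose a basis in $D(F)$, and let $\mathcal L$ be the splitting into the lines spanned by its vectors. An $F$-convex function is locally convex, hence convex, on every translate of these lines. Thus $\mathcal M^F\subseteq\mathcal M^{\mathcal L}$, and Theorem 2 gives (b) and (c). Regular problems exist (one appears below), so (c) implies (d).

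Suppose that (a) fails, and let $\ell\ne0$ be a linear functional vanishing on $D(F)$. For large $n$, choose a finite set $A_n$ within Hausdorff distance $1/n$ of $\{w\in\operatorname{Gph}H\mid|w|\le n\}$, such that $\ell$ is injective on $A_n$. By Proposition 9, $A_n$ is the graph of some $H_n\in\mathcal M^F$. Clearly $H_n\to H$. If $\mu$ has no atoms, then $\mu(H_n(x))=0$ for all $x$. This proves the last assertion and shows that (d) fails.

It remains to disprove (b). Write $\ell(x,z)=\alpha\langle e,x\rangle+\langle b,z\rangle$ with $\alpha\ge0$ and $|e|=1$. Let $\operatorname{Gph}H$ be the Euclidean unit ball of $\mathbb R^d$, let $\mu$ be uniform on the Euclidean unit ball of $\mathbb R^s$, and put

$$X=\mathbb R^m,\qquad p=2^{-s},\qquad g(x)=\langle e,x\rangle.$$

Then $\mu(H(x))=(1-|x|^2)_+^{s/2}$. The problem is regular, and its only solution is $\bar x=-(\sqrt3/2)e$.

Define $G$ by $\operatorname{Gph}G:=\operatorname{Gph}H\cap\{\ell\ge0\}$. Then $\mu(G(0))\ge1/2\ge p$. On the other hand, $\mu(G(\bar x))\le p/2$. Indeed, $G(\bar x)$ lies in a half of the ball $H(\bar x)$ if $b\neq0$, and it is empty if $b=0$. So $\Phi(G)$ is nonempty, compact and does not contain $\bar x$.

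Choose finite sets $A_n\subseteq\{\ell<0\}$ on which $\ell$ is injective and which converge to $\operatorname{Gph}H\cap\{\ell\le0\}$. By Proposition 9, $\operatorname{Gph}G\cup A_n$ is the graph of some $H_n\in\mathcal M^F$. Now $H_n\to H$, while $\Psi(H_n)=\Psi(G)$ is a fixed nonempty set disjoint from $\Psi(H)$. Hence (b) fails. ∎

Being close to the positive semidefinite cone does not help.

**Example 3** For $\eta>0$, let

$$F_\eta:=\{M\mid\lambda_{\min}(M)\ge-\eta\lambda_{\max}(M)\}.$$

These Hessian cones decrease to the positive semidefinite cone as $\eta\downarrow0$. For a unit vector $v$ and $0<\varepsilon\le\eta$, the matrix $M=I-(1+\varepsilon)vv^T$ lies in $F_\eta$ and satisfies $v^TMv<0$. So $D(F_\eta)=\{0\}$, and stability fails for every $\eta$.

It still fails if we additionally require positive semidefiniteness on a fixed hyperplane through the origin. For $v$ outside the hyperplane, the same matrix meets this requirement when $\varepsilon$ is small. Likewise, $D(F)=\{0\}$ for the cones defining subharmonic functions and, for even $d$, plurisubharmonic functions. In contrast, the cone of all matrices with nonnegative diagonal satisfies (a).

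### 3.3 The Lipschitz constant with respect to the number of blocks

We next quantify the loss caused by passing from convex to separately convex perturbations. The upper estimate combines Corollary 7 with contraction towards a Slater point, as in Robinson's error bound [11].

**Theorem 4** *Let $\mathcal L$ be a splitting with $k$ blocks and an adapted norm. Assume that*

*1. $(P)$ has convex data, $g$ is convex and $\varphi(H)$ is finite;*

*2. (4) holds with $\rho>0$, $\hat x\in X$ and a closed convex set $Z$ satisfying $\mu(Z)\ge p$.*

*Put $\Gamma:=(g(\hat x)-\varphi(H))/\rho$. Then every $G\in\mathcal M^{\mathcal L}$ with $\delta:=\Delta(G,H)\le\rho/(12k)$ satisfies*

$$-\Gamma\delta\ \le\ \varphi(G)-\varphi(H)\ \le\ 12k\,\Gamma\delta.$$

*For $G\in\mathcal M^c$, the factor $12k$ may be replaced by $1$ in both places.*

**Proof.** We may assume $\delta>0$. Let $x\in\Phi(H)$ and $t:=12k\delta/\rho$. By (5),

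$$(\{x_t\}\times Z_t)+B(0,12k\delta)\subseteq\operatorname{Gph}H\subseteq\operatorname{Gph}G+B(0,\delta).$$

Corollary 7 gives $Z_t\subseteq G(x_t)$, so $x_t\in\Phi(G)$ and $\varphi(G)\le(1-t)g(x)+tg(\hat x)$. Taking the infimum over $x$ yields the upper estimate. If $G\in\mathcal M^c$, comparison of support functions shows that $B(w,\delta)\subseteq\operatorname{Gph}G+B(0,\delta)$ already implies $w\in\operatorname{Gph}G$. In that case $t=\delta/\rho$ suffices.

For the lower estimate, let $x\in\Phi(G)$. Put $K:=\operatorname{Gph}H+B(0,\delta)$ and $t:=\delta/(\rho+\delta)$. The section $\{z\mid(x,z)\in K\}$ is closed and convex and contains $G(x)$, so its measure is at least $p$. Since $(1-t)\delta=t\rho$,

$$(1-t)K+t(\{\hat x\}\times Z)=(1-t)\operatorname{Gph}H+t\big[(\{\hat x\}\times Z)+B(0,\rho)\big]\subseteq\operatorname{Gph}H.$$

By (2), $(1-t)x+t\hat x\in\Phi(H)$. Hence $\varphi(H)\le(1-t)g(x)+tg(\hat x)$, which rearranges to $g(x)\ge\varphi(H)-\Gamma\delta$. ∎

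The dimensions of the blocks do not enter the factor $12k$. Their number, however, cannot be eliminated, even for a linear problem without deterministic constraints and for arbitrarily small perturbations.

**Theorem 5** *Let $q\ge16$, $m=q+1$ and $s=2$. Let $\mathcal L$ be the splitting into the $k=q+3$ coordinate axes, with the maximum norm. Write $x=(x_0,\dots,x_q)$, let $\mu$ be the standard normal distribution on $\mathbb R^2$, and put*

$$g(x)=x_0,\quad X=\mathbb R^m,\quad p=\tfrac12,\quad H(x)=\Big\{z\ \Big|\ z_1\le x_0-\max_{1\le j\le q}|x_j|\Big\}.$$

*This problem is regular and satisfies the assumptions of Theorem 4 with $\rho=1$ and $\Gamma=3$. For every $R>0$ there is some $G_R\in\mathcal M^{\mathcal L}$ with*

$$0<\Delta(G_R,H)\le16R/q,\qquad R/2\le\varphi(G_R)-\varphi(H)\le R.$$

*In particular,*

$$\varphi(G_R)-\varphi(H)\ \ge\ \frac{k-3}{96}\,\Gamma\,\Delta(G_R,H).$$

**Proof.** The feasible set is $\{x\mid x_0\ge\max_{j\ge1}|x_j|\}$, so $\Psi(H)=\{0\}$ and $\varphi(H)=0$. The choices $\hat x=(3,0,\dots,0)$, $Z=\{z\mid z_1\le0\}$ and $\rho=1$ verify the first assertion.

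With $\mathrm i$ the imaginary unit, define

$$W(x):=\operatorname{Re}\prod_{j=1}^q\Big(1+\mathrm i\,\frac{x_j}{R}\Big),\qquad f(x,z):=(R-x_0+z_1)_+\,\big(z_2W(x)+|z_2|\big)_+,$$

and let $\operatorname{Gph}G_R:=\operatorname{Gph}H\cap\{f\le0\}$. The polynomial $W$ is affine in each variable. The two factors of $f$ are therefore nonnegative and convex in each variable, and they depend on disjoint sets of variables. Hence $f$ is $\mathcal L$-convex and $G_R\in\mathcal M^{\mathcal L}$.

To estimate the distance, let $(x,z)\in\operatorname{Gph}H\setminus\operatorname{Gph}G_R$. Then $|x_j|\le x_0-z_1<R$ for $j\ge1$. Put $\tau:=16R/q\le R$ and, for $|t|\le\tau$,

$$x(t):=(x_0+|t|,\,x_1+t,\dots,x_q+t),\qquad\theta(t):=\sum_{j=1}^q\arctan\frac{x_j+t}{R}.$$

All points $(x(t),z)$ belong to $\operatorname{Gph}H$. Taking polar forms of the factors of $W$ gives $W(x(t))=\omega(t)\cos\theta(t)$ with $\omega(t)\ge1$. Since $|x_j+t|\le2R$, we have $\theta'(t)\ge q/(5R)$. So $\theta$ increases by at least $32/5>2\pi$ on $[-\tau,\tau]$, and $\cos\theta$ takes both values $\pm1$ there. Consequently $z_2W(x(t))\le-|z_2|$ for some $|t|\le\tau$. For this $t$, the point $(x(t),z)$ lies in $\operatorname{Gph}G_R$. This shows $\Delta(G_R,H)\le\tau$.

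To estimate the optimal value, fix any $x$ and choose $\sigma\in\{\pm1\}$ with $\sigma W(x)\ge0$. Every $z\in G_R(x)$ satisfies $z_1\le x_0$. If also $\sigma z_2>0$, the second factor of $f$ is positive, which forces $z_1\le x_0-R$. With $N$ denoting the standard normal distribution function, it follows that

$$\mu(G_R(x))\le\tfrac12N(x_0)+\tfrac12N(x_0-R).$$

The right-hand side is strictly increasing in $x_0$ and equals $1/2$ at $x_0=R/2$. Thus $\varphi(G_R)\ge R/2$, and in particular $G_R\ne H$. Finally, $G_R(R,0,\dots,0)\supseteq\{z\mid z_1\le0\}$, so $\varphi(G_R)\le R$. ∎

For this problem, then, the upper Lipschitz constant of the optimal value is at most $3$ under convex perturbations. It is at most $72$ under perturbations convex in $x$ and in $z$ separately. Under perturbations convex in each coordinate it lies between $(d-3)/32$ and $36d$. These statements concern the maximum norm. We do not claim a sharp order for the Euclidean Hausdorff distance.

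## 4 Appendix

A separately convex function that is nonpositive on a finite set may be forced to be nonpositive elsewhere, even if no two points of the set lie on a common coordinate line. This goes back to the four-point configurations of Aumann and Hart [1] and Tartar [16], among others. Matoušek and Plecháč [8] constructed a configuration in dimension three for which the effect survives small displacements; see also [7]. The next lemma uses the same mechanism, a compact set on which the function cannot have a positive maximum. Its point is that the required radius is only linear in the number of blocks.

**Lemma 6** *Let $\mathcal L$ be a splitting with $k$ blocks and an adapted norm, let $f$ be $\mathcal L$-convex, and let $\delta>0$. If*

$$B(\bar w,12k\delta)\subseteq\{f\le0\}+B(0,\delta),$$

*then $f(\bar w)\le0$.*

**Proof.** We may assume $\bar w=0$ and $\delta=1$. Put $\beta(j):=3j(4k-j)$ and

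$$\Omega:=\Big\{w\ \Big|\ \sum_{i\in S}\|w_i\|\le\beta(|S|)\ \text{ for all }S\subseteq\{1,\dots,k\}\Big\}.$$

This set is compact and contains $0$. Suppose that $\gamma:=\max_\Omega f>0$. Among the maximizers, choose $w$ with $\sum_i\|w_i\|$ largest. Write $c_i:=\|w_i\|$ and $c(S):=\sum_{i\in S}c_i$, and number the blocks so that $c_1\ge\dots\ge c_k$.

First we show that

$$c_i\ge6k\quad\text{for all }i.\tag{6}$$

Suppose that all constraints of $\Omega$ with $i\in S$ are inactive at $w$. Take $h\in L_i\setminus\{0\}$, with $h=w_i$ if $w_i\ne0$. Then $w+th\in\Omega$ for small $|t|$. The convex function $t\mapsto f(w+th)$ has a local maximum at $0$, so it is constant near $0$. A small $t>0$ now contradicts the choice of $w$. Hence $c(S)=\beta(|S|)$ for some $S\ni i$, and

$$c_i=c(S)-c(S\setminus\{i\})\ge\beta(|S|)-\beta(|S|-1)=3(4k-2|S|+1)\ge6k.$$

Next, let $i\notin S$. Split $S$ into $S':=\{j\in S\mid j<i\}$ and $S'':=\{j\in S\mid j>i\}$, with $u$ and $v$ elements, respectively. We claim that

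$$c(S)+3v\le\beta(|S|).\tag{7}$$

Indeed, $c(S'')\le vc_i$ by the ordering, and therefore

$$
\begin{aligned}
(v+1)c(S)&\le c(S')+v\,c(S\cup\{i\})\\
&\le\beta(u)+v\beta(u+v+1)=(v+1)\big(\beta(u+v)-3v\big).
\end{aligned}
$$

The last equality follows by expanding the quadratic $\beta$.

Now put $y:=\sum_i(1+2/c_i)w_i$. Then $\|y\|=c_1+2\le\beta(1)+2<12k$. By assumption there is $a=y+e$ with $\|e\|\le1$ and $f(a)\le0$. With $b_i:=-(c_i/2)e_i$ and $\lambda_i:=c_i/(c_i+2)\in(0,1)$, we have

$$w_i=\lambda_ia_i+(1-\lambda_i)b_i,\qquad\|a_i\|\le c_i+3,\qquad\|b_i\|\le c_i/2.$$

We pass from $a$ to $w$ one block at a time. Define

$$
\begin{aligned}
a^{(i)}&:=w_1+\dots+w_i+a_{i+1}+\dots+a_k&&(0\le i\le k),\\
b^{(i)}&:=w_1+\dots+w_{i-1}+b_i+a_{i+1}+\dots+a_k&&(1\le i\le k).
\end{aligned}
$$

Each $b^{(i)}$ belongs to $\Omega$. For the constraints with $i\notin S$, this follows from (7). If $i\in S$, the corresponding sum is at most $c(S)-c_i/2+3(k-1)$, which does not exceed $c(S)$ by (6).

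The points $a^{(i-1)}$ and $b^{(i)}$ differ only in block $i$, and $a^{(i)}=\lambda_ia^{(i-1)}+(1-\lambda_i)b^{(i)}$. Thus

$$f(a^{(i)})\le\lambda_if(a^{(i-1)})+(1-\lambda_i)\gamma.$$

Since $f(a^{(0)})\le0<\gamma$, induction gives $f(a^{(k)})<\gamma$. But $a^{(k)}=w$, a contradiction. Hence $f(0)\le\gamma\le0$. ∎

For $k\ge16$, the factor $12k$ cannot in general be replaced by $k/16$. To see this, regard the polynomial $W$ from the proof of Theorem 5 as a function of $q=k$ variables. Then $W(0)=1$, although every point of $[-R,R]^k$ is within maximum-norm distance $16R/k$ of $\{W\le0\}$.

**Corollary 7** *Let $\mathcal L$ be a splitting with $k$ blocks and an adapted norm.*

*1. If $G\in\mathcal M^{\mathcal L}$, $\delta>0$ and $B(w,12k\delta)\subseteq\operatorname{Gph}G+B(0,\delta)$, then $w\in\operatorname{Gph}G$.*

*2. If $\mathcal M^{\mathcal L}\ni H_n\to H$, then every compact $K\subseteq\operatorname{int}\operatorname{Gph}H$ lies in $\operatorname{Gph}H_n$ for large $n$.*

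**Proof.** For the first assertion, apply Lemma 6 to each function in (3). For the second, choose $\delta>0$ with $K':=K+B(0,12k\delta)\subseteq\operatorname{Gph}H$. The distance functions of the sets $\operatorname{Gph}H_n$ are $1$-Lipschitz and tend to $0$ pointwise on the compact set $K'$. They therefore tend to $0$ uniformly there, and the first assertion applies to all $w\in K$ once $n$ is large. ∎

We turn to the negative result. For a Hessian cone $F$ and a nonempty compact $E\subseteq\mathbb R^d$, define the hull

$$\widehat E:=\{w\mid f(w)\le0\text{ for all }F\text{-convex }f\text{ with }f\le0\text{ on }E\}.$$

It is compact, satisfies $E\subseteq\widehat E\subseteq\operatorname{conv}E$, and is the graph of a mapping in $\mathcal M^F$. The following lemma is a version of Rossi's local maximum principle [15]. The gluing argument is standard (cf. [14], and [5, Th. 4.7] for the related locality of rank-one convex hulls). We include it to cover our class of functions.

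**Lemma 8** *Let $w\in\widehat E\setminus E$, and let $u$ be $C^2$ near $w$ with $\nabla^2u(w)\in\operatorname{int}F$. Then $w$ is not a local maximizer of $u$ on $\widehat E$.*

**Proof.** Suppose it is. Choose first $\varepsilon>0$ and then $\kappa>0$ so small that the ball $U:=\{y\mid|y-w|\le\kappa\}$ misses $E$, that $u\le u(w)$ on $\widehat E\cap U$, and that

$$\tilde u(y):=u(y)-u(w)+\varepsilon\big(\kappa^2/2-|y-w|^2\big)$$

has Hessians in $F$ on a neighbourhood of $U$. Then $\tilde u(w)>0$, and the compact set $T:=\{y\in\partial U\mid\tilde u(y)\ge0\}$ misses $\widehat E$.

By compactness there are finitely many $F$-convex functions $f_j$, nonpositive on $E$, whose maximum is positive on $T$. A sufficiently large multiple $h$ of $\max\{0,\max_jf_j\}$ is $F$-convex, vanishes on $E$, and exceeds $\tilde u$ on $\partial U$. (If $T=\emptyset$, take $h=0$.) Put $f:=\max\{h,\tilde u\}$ on $U$ and $f:=h$ elsewhere. Since $f=h$ near $\partial U$, the function $f$ is $F$-convex. It vanishes on $E$ and has $f(w)>0$, contradicting $w\in\widehat E$. ∎

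The last result removes the points of a finite set from its hull one at a time. The use of an enclosing cone is inspired by Omori's theorem on minimal submanifolds [9].

**Proposition 9** *Let $F$ be a Hessian cone and $\ell\neq0$ a linear functional vanishing on $D(F)$. Let $E=C\cup\{a_1,\dots,a_\nu\}$, where $\nu\ge1$, the set $C$ is compact and convex (possibly empty), and*

$$\ell(a_1)<\dots<\ell(a_\nu)<\inf_C\ell.$$

*Then $\widehat E=E$. In particular, $E$ is the graph of a mapping in $\mathcal M^F$.*

**Proof.** The sum of a matrix in $F$ and a positive definite matrix lies in $\operatorname{int}F$. This implies

$$I-vv^T\in\operatorname{int}F\quad\text{whenever }|v|=1,\ \ell(v)\ne0.\tag{8}$$

Indeed, $v\notin D(F)$, so $v^TMv<0$ for some $M\in F$. For small $t>0$, the matrix $I-vv^T-tM$ is positive definite on $v^\perp$, and the Schur complement of this block is $-t\,v^TMv+O(t^2)>0$. So the matrix is positive definite, and adding $tM$ gives (8).

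For $1\le j\le\nu+1$, let $K_j$ and $E_j$ be obtained from $\widehat E$ and $E$ by deleting $a_1,\dots,a_{j-1}$.

*Step 1: If $K_j$ is compact, then $K_j\subseteq\operatorname{conv}E_j$.* Otherwise, some linear function is larger at a point of $K_j$ than anywhere on $E_j$. This remains true after adding $\varepsilon|\cdot|^2$ with small $\varepsilon>0$. The resulting function has Hessian $2\varepsilon I\in\operatorname{int}F$ and attains its maximum over $K_j$ at a point outside $E$. As $\widehat E\setminus K_j$ is finite, this point is a local maximizer on $\widehat E$, contradicting Lemma 8.

*Step 2: If $j\le\nu$ and $K_j$ is compact, then $K_{j+1}$ is compact.* We have to show that $a_j$ is isolated in $\widehat E$. After a translation, $a_j=0$. The functional $\ell$ is positive on the compact set $E_j\setminus\{0\}$, so $E_j$ lies in a convex cone $\{w\mid|w|\le\Lambda_0\ell(w)\}$ with $\Lambda_0>0$. By Step 1, so does $K_j$, and this set coincides with $\widehat E$ near $0$.

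Suppose that $0$ is not isolated. Then

$$\Lambda:=\limsup_{\widehat E\setminus\{0\}\ni w\to0}\frac{|w|}{\ell(w)}\in(0,\infty).$$

Choose $t_n\downarrow0$ and unit vectors $v_n\to v$ with $t_nv_n\in\widehat E$ and $1/\ell(v_n)\to\Lambda$. Then $\Lambda\ell(v)=1$. The Hessian of $|\cdot|$ at $v$ is $I-vv^T$. By (8), there are $\varepsilon>0$ and $\kappa\in(0,1)$ such that

$$u(y):=|y|-\Lambda\ell(y)-\varepsilon|y-v|^2$$

has Hessians in $\operatorname{int}F$ throughout $U:=\{y\mid|y-v|\le\kappa\}$.

The compact sets $U_n:=\{y\in U\mid t_ny\in\widehat E\}$ contain $v_n$ for large $n$. By the definition of $\Lambda$, there are $\eta_n\downarrow0$ such that $|y|\le(\Lambda+\eta_n)\ell(y)$ on $U_n$ for large $n$. Hence

$$u\le\eta_n\max_U\ell-\varepsilon\kappa^2\ \text{ on }U_n\cap\partial U,\qquad\text{while}\qquad u(v_n)\to u(v)=0.$$

For large $n$, the maximum of $u$ over $U_n$ is therefore attained at some $y_n\in\operatorname{int}U$. Then $t_ny_n$ is a local maximizer of $u(\cdot/t_n)$ on $\widehat E$, and the Hessian there is $t_n^{-2}\nabla^2u(y_n)\in\operatorname{int}F$. Moreover, $0\ne t_ny_n\to0$ and $0$ is isolated in $E$, so $t_ny_n\notin E$ for large $n$. This contradicts Lemma 8.

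Since $K_1=\widehat E$ is compact, Step 2 shows inductively that $K_{\nu+1}$ is compact. Step 1 then gives $K_{\nu+1}\subseteq C$, that is, $\widehat E=E$. ∎
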